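# Equilibrium Constraints in Bilevel Form: The number of auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equilibrium constraint in $m$ variables becomes a bilevel constraint, for all lower level feasible sets at once, if the upper level is given a copy of these variables. We determine how far this number can be reduced for strongly monotone variational inequalities on convex subsets of a cube, $m\ge3$. Two classes of reformulations are considered. The first consists of smooth reformulations with a convex lower level and bounded auxiliary variables. The second consists of globally subanalytic ones, which may be nonsmooth and nonconvex. For smooth and for analytic data, respectively, the exact worst-case number is $m-2$. It is $m-1$ if the reformulation must stay valid when any convex function is added. The lower bounds are attained by explicit polynomial maps. In the smooth class they hold on an open set of problems, provided there are enough upper level variables.

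**Keywords:** Equilibrium constraints, bilevel problems, mixed variational inequalities, Pfaffian forms, subanalytic sets.

## 1 Introduction

We consider programs with a (mixed) variational inequality constraint,

$$\text{MPEC:}\qquad \min_{x,y} f(x,y)\quad\text{s.t.}\quad y\in H(x),\quad \langle F(x,y),t-y\rangle+p(t)-p(y)\ge0\quad\forall t\in H(x),\tag{1}$$

where $H(x)\subset\mathbb R^m$ is compact and convex and $p$ is a convex function. We compare them with bilevel problems containing $k$ auxiliary variables $z$,

$$\text{BL:}\qquad \min_{x,z,y} f(x,y)\quad\text{s.t.}\quad (x,z,y)\in G,\quad y\text{ solves }\min_{t\in H(x)}\Psi(x,z,t)+p(t).\tag{2}$$

Lin and Still [11, Section 2] bring an MPEC into bilevel form by doubling the variable $y$. The functions in their reformulation do not depend on $H$. They note that eliminating the copy leaves a lower level problem which depends on its own solution. We ask how much of the copy is really needed.

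Classical results suggest that half of it should do when $F$ is strongly monotone. The convex Darboux theorem of Ekeland and Nirenberg [7] (see also Bryant [4]) applies near points where the form $\langle F,\mathrm dy\rangle$ is nonzero and has constant Pfaff rank. It writes $F$ as a positive combination of at most $(m+1)/2$ gradients of convex functions. Locally, the normalized weights then serve as at most $(m-1)/2$ auxiliary variables.

Also related are the Clebsch representations $F=\nabla V+\sum_{j\le k}u_j\nabla z_j$. Yoshida [14] shows that $k=m-1$ suffices. Graham and Henyey [10] show that $k=1$ can fail in $\mathbb R^3$ near a zero of the curl. In these works $z$ is a smooth function of $y$, whereas in (2) it may be multivalued and may jump. The sets representable by linear bilevel problems are described in [3]. We know of no earlier lower bound for (2) beyond the rank obstruction, which never exceeds $m/2$.

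We show that almost the whole copy is needed. For $m\ge3$ and strongly monotone $F$, the worst-case number of auxiliary variables is

- **exactly $m-2$** for reformulations valid for every $H$, with $p=0$;
- **exactly $m-1$** for reformulations valid for every $H$ and every $p$.

This holds for smooth $F$ among reformulations with $\Psi$ smooth and convex in $t$ and with $G$ compact. It also holds for analytic $F$ among all globally subanalytic reformulations.

Section 2 defines the two classes, and Section 3 introduces the extremal examples. Upper and lower bounds are proved in Section 4. The published results used in the proofs are stated in the Appendix.

## 2 Bilevel forms of an equilibrium constraint

Throughout, $m\ge3$, $X\subset\mathbb R^n$ is a compact box and $Y=[-1,1]^m$. *Smooth* means $C^\infty$, and *subanalytic* means globally subanalytic. The map $F$ is smooth near $X\times Y$ and strongly monotone:

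$$\langle D_yF(x,y)h,h\rangle>0\qquad\text{for all }(x,y)\in X\times Y,\ h\ne0 .$$

For a nonempty compact convex set $K\subset Y$ and a convex function $p:\mathbb R^m\to\mathbb R$, put

$$S(x,K,p)=\{y\in K\mid \langle F(x,y),t-y\rangle+p(t)-p(y)\ge0\ \ \forall t\in K\}.$$

This set is nonempty by [11, Corollary 1], and it is a single point by strong monotonicity.

**Definition 1.** Let $G\subset X\times\mathbb R^k\times Y$, and let $\Psi:X\times\mathbb R^k\times Y\to\mathbb R\cup\{+\infty\}$ be finite on $G$. We call $(\Psi,G)$ a *bilevel form of order $k$* of $F$ if

$$S(x,K,p)=\Big\{y\ \Big|\ \exists z:\ (x,z,y)\in G,\ \ y\text{ solves }\min_{t\in K}\Psi(x,z,t)+p(t)\Big\}\tag{3}$$

holds for all $x$, all $K$ and $p=0$. The form is called

- *mixed* if (3) holds for all convex $p$;
- *smooth* if $G$ is compact, and $\Psi$ is the restriction of a smooth function and is convex in $t\in Y$;
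- *subanalytic* if $G$ and the graph of the finite part of $\Psi$ are subanalytic.

Doubling the variable corresponds to $\Psi=\langle F(x,z),t-z\rangle$ and $G=\{z=y\}$, a mixed form of order $m$.

**Remark.** Some uniformity in $H$ is needed for the question to make sense. For a single $H$ and $p=0$, one could take $\Psi=0$ and let $G$ be the feasible set of (1).

**Remark.** The subanalytic class allows any number of additional lower level variables and constraints. Suppose that the lower level minimizes a function $\psi(x,z,t,u)$, bounded below, subject to $t\in K$ and $(x,z,t,u)\in C$. Suppose that the upper level requires $(x,z,y,u)\in G'$. Let $\Psi$ be the infimum of $\psi$ over the admissible $u$, and let $G$ be the projection of $G'\cap C\cap\{\psi=\Psi\}$. If $\psi,C,G'$ are subanalytic, then so are $\Psi,G$. In particular, all such reformulations with semialgebraic data are covered.

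For convex $\Psi$, Definition 1 is governed by the equation

$$\nabla_t\Psi(x,z,y)=\lambda F(x,y)\quad\text{for some }\lambda>0.\tag{4}$$

**Lemma 1**

(a) *Let $\Psi$ be convex and differentiable in $t$, let $G$ project onto $X\times Y$, and let (4) hold on $G$. Then $(\Psi,G)$ is a bilevel form. It is mixed if $\lambda=1$ throughout.*

(b) *Let $(\Psi,G)$ be a smooth bilevel form. Then $G$ projects onto $X\times Y$, and (4) holds at all points of $G$ with $y\in\operatorname{int}Y$ and $F(x,y)\ne0$. If the form is mixed, then (4) holds with $\lambda=1$ at all points of $G$ with $y\in\operatorname{int}Y$.*

**Proof.** Part (a) is the optimality condition for a convex program.

In (b), the choice $K=\{y\}$ shows that the projection is onto. Let $(x,z,y)\in G$ with $y\in\operatorname{int}Y$, and put $a=\nabla_t\Psi(x,z,y)$. By convexity, $y$ minimizes $\Psi(x,z,\cdot)$ on $K=\{t\in Y\mid\langle a,t-y\rangle\ge0\}$. Hence $y\in S(x,K,0)$, which forces $F(x,y)\in\mathbb R_+a$. This gives (4) if $F(x,y)\neq0$. For a mixed form, the choice $K=Y$, $p=-\langle a,\cdot\rangle$ gives $F(x,y)=a$. □

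## 3 The test problems and preliminaries

For affine maps, half of the copy does suffice.

**Example 1.** Let $F(x,y)=Ay+a(x)$. The skew-symmetric part of $A$ has some rank $2k\le m$, so it equals $B^TC-C^TB$ with $k\times m$ matrices $B,C$. For large $L$ the function

$$\Psi=\tfrac12\langle At,t\rangle+\langle a(x),t\rangle+\langle Bt-2z,Ct\rangle+L|Bt-z|^2$$

is convex in $t$, and $\nabla_t\Psi(x,By,y)=F(x,y)$. With $G=\{z=By\}$ we obtain a smooth mixed form of order $k\le m/2$.

The lower bounds come from the following maps.

**Example 2.** For $d\ge2$ let $\nu=d-1$ and

$$c_i=\frac{2^{i/d}}{4d}\quad(1\le i\le\nu),\qquad c_d=0 .$$

Since $\tau^d-2$ is irreducible over $\mathbb Q$, the numbers $c_1,\dots,c_\nu$ are linearly independent over $\mathbb Q$. For $w\in\mathbb R^d$ put

$$P(w)=w_1\cdots w_d,\qquad b_i(w)=c_i\prod_{j\ne i}w_j\quad(1\le i\le d).$$

We define two maps which do not depend on $x$:

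$$\begin{aligned}F_0(y)&=y+\big(b(y_1,\dots,y_{m-1}),\,2\big)&&\text{with }d=m-1,\\ F_1(y)&=y+b(y)&&\text{with }d=m.\end{aligned}\tag{5}$$

On $[-1,1]^d$ the entries of $Db$ have modulus at most $1/(2d)$. So $\|Db\|\le1/2$, and both maps are strongly monotone.

Both examples lead to the Pfaffian form

$$\alpha=\mathrm dv+\langle b(w),\mathrm dw\rangle\qquad\text{on }\mathbb R\times\mathbb R^d.\tag{6}$$

For $F_0$, the functions $v=\frac12|y|^2+2y_m$ and $w=(y_1,\dots,y_{m-1})$ are smooth semialgebraic coordinates near $0$. In these coordinates $\langle F_0,\mathrm dy\rangle=\alpha$. For $F_1$, the variable $v$ will be an additional coordinate.

Where $P\ne0$, we have

$$b=P\,\nabla\Lambda,\qquad \Lambda(w)=\sum_{i=1}^{\nu}c_i\log|w_i| .\tag{7}$$

Thus $\mathrm d\alpha$ has rank at most two everywhere, and rank conditions can never demand more than one auxiliary variable for these maps. Indeed, near a point of $Y$ with $P\neq0$, the function

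$$\tfrac12|t|^2+z\Lambda(t)+L\,(P(t)-z)^2\tag{8}$$

has $t$-gradient $F_1(t)$ when $z=P(t)$. Its Hessian there agrees, as a quadratic form on $(\nabla P)^\perp$, with $DF_1$. The Hessian is therefore positive definite for large $L$.

## 4 Existence and nonexistence of bilevel forms

We begin with the upper bounds. The following local construction uses the devices by which convexity is obtained in [4, 7]. For $\dim N=1$ it is a convex variant of the representation in [14].

**Lemma 2** *Let $E(\xi,y)\in\mathbb R^m$ be smooth near $(\xi^0,y^0)$, with $D_yE(\xi^0,y^0)$ positive definite. Let $N\subset\mathbb R^m$ be a subspace and $\pi$ the orthogonal projection onto $N^\perp$. Suppose that $\dim N=1$, or that $\dim N=2$ and $E(\xi^0,y^0)\notin N^\perp$.*

*Then there is a globally defined smooth function $\psi(\xi,z,t)$, $z\in N^\perp$, which is convex in $t$, is a quadratic polynomial outside a compact set, and satisfies*

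$$\nabla_t\psi(\xi,\pi y,y)=\lambda(\xi,y)E(\xi,y),\qquad\lambda>0,$$

*near $(\xi^0,y^0)$. If $\dim N=1$, then $\lambda=1$. If $E$ is analytic, then $\psi$ can instead be chosen $C^2$ and subanalytic.*

**Proof.** Write $t=(s,u)$ and $E=(E',E'')$ according to $\mathbb R^m=N\oplus N^\perp$. Locally there are smooth functions $V$ and $\lambda>0$ with

$$\nabla_sV(\xi,s,z)=\lambda(\xi,s,z)E'(\xi,s,z).$$

If $\dim N=1$, integrate $E'$ in $s$ and take $\lambda=1$. If $\dim N=2$, rotate the nonvanishing planar field $E'$ by a right angle. The flow-box theorem with parameters gives a first integral $V$ of the rotated field with $\nabla_sV\ne0$, and we adjust its sign.

For $h\in N$ we have

$$\langle\nabla_s^2V\,h,h\rangle=\lambda\langle D_sE'h,h\rangle+\langle\nabla_s\lambda,h\rangle\langle E',h\rangle .$$

At the base point this form is positive definite if $\dim N=1$. If $\dim N=2$, it is positive definite on $(E')^\perp$. Replacing $V$ by $e^{LV}$ with $L$ large, and changing $\lambda$ accordingly, makes it positive definite on $N$. Now put

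$$\psi_0=V(\xi,s,z)+\lambda(\xi,s,z)\langle E''(\xi,s,z),u-z\rangle+L'|u-z|^2 .$$

For $u=z$ its $t$-gradient is $\lambda E$. At the base point its $t$-Hessian has diagonal blocks $\nabla_s^2V$ and $2L'I$, and off-diagonal blocks independent of $L'$. So it is positive definite for large $L'$.

Let $q$ be the second order Taylor polynomial of $\psi_0$ at the base point, in all variables. Let $\chi_\varepsilon$ be a fixed cutoff function rescaled to the $\varepsilon$-ball about that point, equal to $1$ near the center. The second derivatives of $\chi_\varepsilon(\psi_0-q)$ are $O(\varepsilon)$. Hence $\psi=q+\chi_\varepsilon(\psi_0-q)$ has the required properties for small $\varepsilon$. If $E$ is analytic, then so is $\psi_0$, and we use a semialgebraic $C^2$ cutoff. □

**Theorem 1** *Every smooth strongly monotone $F$ has a smooth bilevel form of order $m-2$ and a smooth mixed form of order $m-1$. If $F$ is analytic, it also has a subanalytic bilevel form of order $m-2$ and a subanalytic mixed form of order $m-1$.*

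**Proof.** Call $(\psi,\Gamma)$ a *patch* if $\psi$ is globally defined, smooth and convex in $t$, and satisfies (4) on the compact set $\Gamma\subset X\times\mathbb R^k\times Y$. In the mixed case we require $\lambda=1$.

It suffices to cover a relative neighborhood of each $(x^0,y^0)\in X\times Y$ by the projections of finitely many patches. In that case finitely many patches $(\psi_j,\Gamma_j)$ cover $X\times Y$. Translate them in $z$ so that the $\Gamma_j$ lie over disjoint closed balls of $\mathbb R^k$. Choose smooth $\chi_j(z)\ge0$ equal to $1$ on the $j$-th ball and to $0$ on the others. Then Lemma 1(a) applies to $\Psi=\sum\chi_j\psi_j$ and $G=\bigcup\Gamma_j$.

In the mixed case, Lemma 2 with $E=F$ and $\dim N=1$ gives the required patch. For order $m-2$ we use $\dim N=2$, which is possible if $F(x^0,y^0)\ne0$.

Let now $F(x^0,y^0)=0$. The implicit function theorem gives a zero $y^*(x)$ of $F(x,\cdot)$ for $x$ near $x^0$. We extend $y^*$ to $\mathbb R^n$ by a cutoff. Put

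$$E(x,r,\eta)=\int_0^1D_yF(x,y^*(x)+\tau r\eta)\,\eta\;\mathrm d\tau,\qquad\text{so that}\quad rE=F(x,y^*(x)+r\eta)$$

for $x$ near $x^0$ and small $r\eta$. Fix a unit vector $\eta^0$. Since $m\ge3$, there is a plane $N$ with $\eta^0\notin N$ and $D_yF(x^0,y^0)\eta^0\notin N^\perp$. Lemma 2 at $((x^0,0),\eta^0)$ gives a function $\psi$. For $z\ne0$ put $r=|z|/|\pi\eta^0|$ and

$$\tilde\psi(x,z,t)=e^{-1/r}\,\psi\Big((x,r),\frac zr,\frac{t-y^*(x)}r\Big),\qquad\tilde\psi(x,0,t)=0 .$$

This function is convex in $t$. It is smooth because all derivatives of $\psi$ grow at most polynomially.

Let $\Gamma$ consist of the points $(x,\pi(y-y^*(x)),y)$ with $(x,y)\in X\times Y$ and

$$|x-x^0|\le\varepsilon,\qquad y=y^*(x)+\rho\omega,\qquad 0\le\rho\le\varepsilon,\qquad|\omega-\eta^0|\le\varepsilon .$$

Let $\varepsilon$ be small and $\rho>0$. Then $r>0$ is small, $\eta=(y-y^*(x))/r$ is close to $\eta^0$, and $z/r=\pi\eta$. Hence $\nabla_t\tilde\psi=e^{-1/r}r^{-2}\lambda F$. For $\rho=0$ both sides of (4) vanish. So $(\tilde\psi,\Gamma)$ is a patch. By compactness of the unit sphere, finitely many such patches cover a neighborhood of $(x^0,y^0)$.

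For analytic $F$, use semialgebraic cutoffs and omit the factor $e^{-1/r}$. The resulting data are subanalytic, and Lemma 1(a) still applies. □

We turn to the lower bounds, first in the subanalytic class. Here the obstruction is that subanalytic curves have rational growth exponents.

**Lemma 3** *Let $\Omega=(0,\varepsilon)^{d+1}$ and let $h:\Omega\to\mathbb R^q$ be subanalytic. Suppose that the form $\alpha$ in (6) vanishes along every $C^1$ curve on which $h$ is constant. Then $q\ge d$.*

**Proof.** We use Lemma 7 of the Appendix. Suppose $q<d$. Decompose the set

$$\{(h(v,w),P(w),v,w)\mid(v,w)\in\Omega\}\subset\mathbb R^{q+1}\times\Omega$$

into cells. The nonempty fibers of these cells over the points of $\mathbb R^{q+1}$ partition $\Omega$. We call them *leaves*. By definable choice there is a subanalytic set $\Sigma$ which meets every leaf and has dimension at most $q+1\le d$.

Two points of a leaf are joined in it by a piecewise $C^1$ path, along which $h$ and $P$ are constant. By (7), $v/P+\Lambda$ is therefore constant on each leaf. So the subanalytic set

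$$T=\Big\{\Big(\frac{w_1}{w_1'},\dots,\frac{w_\nu}{w_\nu'},\frac{v'-v}{P(w)}\Big)\ \Big|\ (v,w),(v',w')\text{ lie in one leaf}\Big\}$$

is contained in $\{(s,u)\mid s>0,\ u=\sum c_i\log s_i\}$.

We claim that $\sum(s_i+1/s_i)$ is bounded on $T$. Otherwise $T$ contains a subanalytic curve $(s(\tau),u(\tau))$ along which this sum tends to infinity as $\tau\downarrow0$. Then $s_i(\tau)\sim a_i\tau^{q_i}$ with $a_i>0$ and rational $q_i$, not all zero. Hence

$$u(\tau)=\Big(\sum c_iq_i\Big)\log\tau+O(1),\qquad\sum c_iq_i\ne0 .$$

This contradicts Lemma 7(d) and proves the claim. Since $P$ is constant on leaves, the ratio $w_d/w_d'$ is bounded as well. So there is a constant $C$ such that, on every leaf,

$$C^{-1}\le w_i/w_i'\le C\quad(1\le i\le d),\qquad|v-v'|\le C\,P(w).\tag{9}$$

Now take a cell decomposition of $\mathbb R^{d+1}$ compatible with $\Omega$ and $\Sigma$. It contains a cell

$$D=\{0<v<g_0,\quad 0<w_i<g_i(v,w_1,\dots,w_{i-1})\ \ (1\le i\le d)\}\subset\Omega$$

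with positive continuous $g_i$. This cell is open, so it misses $\Sigma$. Choose $v^0,w_1^0,\dots,w_d^0>0$ successively so small that

$$[v^0/2,2v^0]\times\prod_{i=1}^d[w_i^0/C,Cw_i^0]\subset D\qquad\text{and}\qquad C\,P(w^0)\le v^0/2 .$$

By (9), the leaf through $(v^0,w^0)$ lies in this box. So it misses $\Sigma$, a contradiction. □

**Theorem 2** *Every subanalytic bilevel form of $F_0$ has order at least $m-2$. Every subanalytic mixed form of $F_1$ has order at least $m-1$.*

**Proof.** We fix $x$ and omit it from the notation.

For $F_0$, put $K_y=\{t\in Y\mid\langle F_0(y),t-y\rangle\ge0\}$. Then $S(K_y,0)=\{y\}$. By (3) and definable choice there is a subanalytic map $\zeta:Y\to\mathbb R^k$ such that $(\zeta(y),y)\in G$ and $y$ minimizes $\Psi(\zeta(y),\cdot)$ on $K_y$. Let $V(y)=\Psi(\zeta(y),y)$ and $h=(\zeta,V)$.

Suppose $y'\ne y$ and $h(y')=h(y)$. If $y'$ belonged to $K_y$, it would be a second minimizer, and (3) would give $y'\in S(K_y,0)$. Thus $\langle F_0(y),y'-y\rangle<0$. If $h$ is constant on a $C^1$ curve $\gamma$, then for each $\tau_0$ the function $\tau\mapsto\langle F_0(\gamma(\tau_0)),\gamma(\tau)\rangle$ is therefore maximal at $\tau_0$. So $\alpha$ vanishes along $\gamma$. Lemma 3, in the coordinates $(v,w)$, gives $k+1\ge d=m-1$.

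For $F_1$, apply (3) with $K=Y$ and $p=-\langle F_1(y),\cdot\rangle$. We obtain a subanalytic $\zeta$ such that $(\zeta(y),y)\in G$ and $y$ minimizes $\Psi(\zeta(y),\cdot)-\langle F_1(y),\cdot\rangle$ on $Y$. Define $V$ as before. If $\zeta(y')=\zeta(y)$, then

$$\langle F_1(y),y'-y\rangle\le V(y')-V(y)\le\langle F_1(y'),y'-y\rangle .$$

Hence $\mathrm dV=\langle F_1,\mathrm dy\rangle$ along every $C^1$ curve on which $\zeta$ is constant. Lemma 3 applies to

$$h(v,w)=\big(\zeta(w),\ v+V(w)-\tfrac12|w|^2\big)$$

and gives $k+1\ge d=m$. □

Smooth forms need a different argument, since $G$ may be any compact set. On the hypersurface $P=r^d$, the form $\alpha$ is the differential of the transcendental function $v+r^d\Lambda$. At a small scale $r$, however, a compact smooth family of functions is close to a family of polynomials. The difficulty is that the rescaled polynomials have unbounded coefficients, so we need a statement which is uniform in them.

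Let $I=[1,2]^\nu$, $\theta_i=s_i\,\partial/\partial s_i$ and $\mu=(2d\nu)^\nu$. Let $\mathcal L$ be the space of real Laurent polynomials in $s_1,\dots,s_\nu$ with exponents in $[-d,d]^\nu$. For $Q\in\mathcal L$ put $R_Q=(\theta_iQ+c_i)_{i=1}^\nu$.

**Lemma 4** *There is $\delta>0$, depending only on $d$, with the following property. Let $Q\in\mathcal L$ and $s^0\in I$. Let $R=R_Q+\Delta$ be smooth near $s^0$, with $R(s^0)=0$. Suppose that all derivatives of $\Delta$ of orders $0,\dots,\mu$ at $s^0$ have modulus at most $\delta$. Then the Taylor series of $R_1,\dots,R_\nu$ generate an ideal of $\mathbb C[[s-s^0]]$ which contains $\mathfrak m^\mu$, where $\mathfrak m$ is the maximal ideal.*

The residue argument in the proof is classical (cf. Ax [2]). So is the idea of bounding a multiplicity by counting the zeros of a nearby system (cf. Gabrielov [9]).

**Proof.** Let $B=\{s\in\mathbb C^\nu\mid|s_i-\frac32|\le1\ \forall i\}$. We first show that there is $\varepsilon>0$ such that

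$$\text{for all }Q\in\mathcal L,\text{ no component of }\{s\in B\mid|R_Q(s)|\le\varepsilon\}\text{ meets both }I\text{ and }\partial B.\tag{10}$$

Otherwise there are $\varepsilon_j\to0$, $Q_j\in\mathcal L$ and corresponding components $C_j$ which meet both sets. Let $\ell(s)=\sum c_i\log s_i$, with the principal branch on $B$. Then $R_Q=(\theta_i(Q+\ell))_i$, so $|\nabla(Q_j+\ell)|\le2\varepsilon_j$ on $C_j$. By Lemma 8(a), any two points of $C_j$ are joined in $C_j$ by a path of length at most $L$, where $L$ is independent of $j$. Hence there are $\kappa_j\in\mathbb C$ with

$$|\kappa_j-Q_j-\ell|\le2L\varepsilon_j\quad\text{on }C_j .$$

The graphs of $\kappa_j-Q_j$ over $C_j$ are compact, connected and uniformly bounded, and they belong to one semialgebraic family. By Lemma 8(b), a subsequence converges in the Hausdorff metric to a connected semialgebraic subset of the graph of $\ell$. The limit has points over $I$ and over $\partial B$. It therefore contains a nonconstant analytic semialgebraic arc $(s(\tau),u(\tau))$.

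The functions $s_i$ and $u$ are algebraic over $\mathbb C(\tau)$. So they are meromorphic functions on a compact connected Riemann surface, on which

$$\mathrm du=\sum c_i\,\mathrm ds_i/s_i .$$

Taking residues gives $\sum c_i\operatorname{ord}(s_i)=0$ at every point. By rational independence, no $s_i$ has a zero or a pole. Thus all $s_i$, and then also $u$, are constant. This contradiction proves (10).

Let $\tilde R$ be the sum of $R_Q$ and the Taylor polynomial of degree $\mu$ of $\Delta$ at $s^0$. Choose $\delta$ so small that $|\tilde R-R_Q|<\varepsilon$ on $B$. Since $\tilde R(s^0)=0$, the point $s^0$ lies in a component $D$ of $\{s\in\operatorname{int}B\mid|R_Q|<\varepsilon\}$. By (10), $\overline D$ misses $\partial B$. Hence $|R_Q|=\varepsilon$ on $\partial D$.

By Lemma 9(a), $\tilde R$ and $R_Q$ have the same finite number of zeros in $D$, counted with multiplicity. The components of $(s_1\cdots s_\nu)^dR_Q$ are polynomials of degree at most $2d\nu$. By Lemma 9(b), this number is at most $\mu$.

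The local algebra of $\tilde R$ at $s^0$ thus has dimension at most $\mu$. Consequently

$$\mathfrak m^\mu\subset(\tilde R)\subset(R)+\mathfrak m^{\mu+1},$$

and Nakayama's lemma gives $\mathfrak m^\mu\subset(R)$. □

**Lemma 5** *Let $R(a,s)$ be a smooth map on an open set $O\subset\mathbb R^l\times\mathbb R^\nu$, and let $Z$ be a set of zeros of $R$. Suppose that at each $(a^0,s^0)\in Z$ the Taylor series of the components of $R(a^0,\cdot)$ generate an ideal containing a power of the maximal ideal. Then $Z$ lies in a countable union of $l$-dimensional smooth submanifolds of $O$.*

**Proof.** Let $M\subset O$ be a submanifold of dimension $j>l$ with a coordinate chart $\xi$, and let $(a^0,s^0)\in Z\cap M$ have coordinate $\xi^0$. The ideal $(a-a^0,R)$ of $\mathbb C[[a-a^0,s-s^0]]$ contains a power of the maximal ideal. Restriction to $M$ maps this ring onto $\mathbb C[[\xi-\xi^0]]$.

Suppose that the Taylor series of $R|_M$ vanished at $\xi^0$. Then the $l$ elements $a_i-a_i^0$ would generate an ideal of height $j$ in $\mathbb C[[\xi-\xi^0]]$, contrary to Krull's height theorem. Hence some derivative $g=\partial_\xi^\gamma(R_i|_M)$, $|\gamma|\ge0$, satisfies $g(\xi^0)=0$ and $\nabla g(\xi^0)\ne0$.

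So $Z\cap M$ is covered by the countably many hypersurfaces $\{g=0,\ \nabla g\ne0\}$ of $M$. Each of them is covered by countably many charts. Starting with $M=O$, we repeat this step until the dimension is $l$. □

The next lemma is the smooth counterpart of Lemma 3. It allows a perturbation of $\alpha$.

**Lemma 6** *There is $\eta>0$, depending only on $d$, with the following property. Let $e(v,w)\in\mathbb R^d$ be smooth near $0$. Suppose that its derivatives at $0$ of orders $0,\dots,d-2$ vanish, and that those of order $d-1$ have modulus at most $\eta$.*

*Let $G\subset\mathbb R^k\times\mathbb R^{d+1}$ be compact, and let its projection to $\mathbb R^{d+1}$ be a neighborhood of $0$. Let $\Theta$ be smooth near $G$. Suppose that at each $(z,v,w)\in G$ the differential of $\Theta(z,\cdot,\cdot)$ is a nonzero multiple of $\alpha+\langle e,\mathrm dw\rangle$. Then $k\ge d-1$.*

**Proof.** We first solve for $v$. On $G$ we have $\partial_v\Theta\ne0$. Near each point $(z^0,0,0)\in G$, the map $(z,v,w)\mapsto(a,w)$ with $a=(z,\Theta)\in\mathbb R^{k+1}$ is therefore a diffeomorphism. Write $v=\Phi(a,w)$ for the $v$-component of its inverse.

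Since $G$ is compact, finitely many of these charts cover all points of $G$ with $(v,w)$ near $0$. We thus obtain finitely many pairs $(\Phi,A)$, where $A\subset\mathbb R^{k+1}$ is a closed ball and $\Phi$ is smooth near $A\times\{0\}$. By implicit differentiation, each $(v,w)$ near $0$ satisfies, for one of these pairs and some $a\in A$,

$$v=\Phi(a,w),\qquad W(a,w):=\nabla_w\Phi(a,w)+b(w)+e(\Phi(a,w),w)=0 .\tag{11}$$

Next we restrict to the hypersurface $P=r^d$. Put $\sigma(s)=(s_1,\dots,s_\nu,1/(s_1\cdots s_\nu))$. For a pair $(\Phi,A)$ and small $r>0$, define

$$R_i(a,s)=r^{1-d}\langle W(a,r\sigma(s)),\theta_i\sigma(s)\rangle\qquad(1\le i\le\nu),$$

$$Z=\{(a,s)\in A\times I\mid W(a,r\sigma(s))=0,\ \ |\Phi(a,r\sigma(s))|\le r\}.$$

Let $T_a$ be the Taylor polynomial of degree $d$ of $\Phi(a,\cdot)$ at $0$. Then $Q=r^{-d}T_a(r\sigma)$ belongs to $\mathcal L$. Since $\langle b(r\sigma),\theta_i\sigma\rangle=r^{d-1}c_i$, we have $R(a,\cdot)=R_Q+\Delta$ with

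$$\Delta_i=\theta_i\big[r^{-d}\big(\Phi(a,r\sigma)-T_a(r\sigma)\big)\big]+\langle e_r(h,\sigma),\theta_i\sigma\rangle .\tag{12}$$

Here $e_r(v,w)=r^{1-d}e(rv,rw)$ and $h(s)=\Phi(a,r\sigma(s))/r$.

We estimate the $s$-derivatives of (12) of orders $0,\dots,\mu$ at a point $(a,s^0)\in Z$. All error terms are uniform in this point.

- By Taylor's theorem, the first term and its derivatives are $O(r)$.
- On bounded sets, $e_r$ differs by $O(r)$ in the $C^\mu$ norm from the homogeneous Taylor polynomial of degree $d-1$ of $e$. The coefficients of that polynomial have modulus at most $\eta$.
- We have $|h(s^0)|\le1$. The function $w\mapsto\Phi(a,rw)/r$ has gradient $-b-e=O(r^{d-1})$ at $\sigma(s^0)$, and its higher derivatives are $O(r)$. So the derivatives of $h$ of orders $1,\dots,\mu$ at $s^0$ are $O(r)$.

The derivatives of $\Delta$ in question are therefore bounded by $C\eta+O(r)$, where $C$ depends only on $d$. Take $\eta=\delta/(2C)$ and fix a sufficiently small $r$. Then Lemma 4 applies at every point of $Z$. By Lemma 5, $Z$ lies in countably many submanifolds of dimension $k+1$.

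By (11), the images of the finitely many sets $Z$ under the smooth maps $(a,s)\mapsto(\Phi(a,r\sigma(s)),s)$ cover $[-r,r]\times I$. This set has positive measure in $\mathbb R^d$. Hence $k+1\ge d$. □

**Theorem 3** *Every smooth bilevel form of $F_0$ has order at least $m-2$. Every smooth mixed form of $F_1$ has order at least $m-1$.*

**Proof.** Fix $x$, and keep only the points of $G$ with $y$ in a small closed ball about $0$.

For $F_0$, let $\Theta$ be $\Psi$ written in the coordinates $(v,w)$. By Lemma 1(b), Lemma 6 applies with $e=0$. It gives $k\ge d-1=m-2$.

For $F_1$, put $\Theta(z,v,w)=v+\Psi(x,z,w)-\frac12|w|^2$ and let $v$ range over $[-1,1]$. By Lemma 1(b), the differential of $\Theta(z,\cdot,\cdot)$ equals $\alpha$ whenever $(x,z,w)\in G$. Lemma 6 gives $k\ge d-1=m-1$. □

If $n$ is large enough, the smooth bounds cannot be removed by perturbing the problem. In particular, they also hold for some polynomial maps with rational coefficients.

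**Corollary 1** *Let $j\in\{0,1\}$ and $d=m-1+j$. There are a dimension $n$, a box $X\subset\mathbb R^n$ and a strongly monotone polynomial map $\hat F$ such that the bound of Theorem 3 for $F_j$ holds for every smooth $F$ sufficiently close to $\hat F$ in $C^{d-1}(X\times Y)$.*

**Proof.** Let $q_x:\mathbb R^m\to\mathbb R^m$ be the polynomial map of degree at most $d-2$ whose derivatives at $0$ of orders $0,\dots,d-2$ are the coordinates of $x$. Put $\hat F(x,y)=F_j(y)+q_x(y)$ and $X=[-\rho,\rho]^n$. For small $\rho$, the map $\hat F$ is strongly monotone, and so is every $F$ near it.

Let $J(x)$ list the same derivatives of $(F-\hat F)(x,\cdot)$. For $F$ near $\hat F$, the map $-J$ sends $X$ into $X$. By Brouwer's theorem it has a fixed point $x$. For this $x$, the derivatives of $F(x,\cdot)-F_j$ at $0$ vanish up to order $d-2$, and those of order $d-1$ are small.

For $j=1$, repeat the proof of Theorem 3 with $e=F(x,\cdot)-F_1$. For $j=0$, write

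$$\langle F(x,y),\mathrm dy\rangle=(1+e_0)\,\mathrm dv+\langle b+e',\mathrm dw\rangle .$$

The functions $e_0$ and $e'$ also vanish up to order $d-2$ and have small derivatives of order $d-1$ at $0$. After division by $1+e_0$, Lemma 6 applies with $e=(e'-e_0b)/(1+e_0)$. □

**Remark.** Boundedness of $G$ cannot be omitted in the statement of Theorem 3 for $F_1$. Countably many functions (8), made global as in Lemma 2, cover $Y\cap\{P\ne0\}$. On the hyperplane $y_i=0$, the map $F_1$ is the gradient of $\frac12|y|^2+c_iP(y)$, which is convex on $Y$. Place these pieces over disjoint intervals tending to infinity. The result is a mixed form of order one, with smooth convex $\Psi$ and closed but unbounded $G$. Likewise, our theorems make no claim about data, such as logarithms near their singularities, which are neither smooth nor subanalytic.

## 5 Appendix

A subset of $\mathbb R^N$ is *globally subanalytic* if its image under $y\mapsto(y_i/\sqrt{1+y_i^2})_i$ is subanalytic in $\mathbb R^N$ in the usual local sense. A map is called globally subanalytic if its graph is. Examples are semialgebraic sets and restrictions of analytic functions to compact boxes.

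**Lemma 7** *(cf. [5, 6]) Globally subanalytic sets and maps have the following properties.*

(a) *The class is closed under Boolean operations, products and projections, and hence under first order definitions. Its maps do not raise dimension.*

(b) *(Definable choice.) A subanalytic set-valued map with nonempty values has a subanalytic selection.*

(c) *Finitely many subanalytic sets admit a compatible finite cylindrical cell decomposition. The nonempty fibers of a cell over its first coordinates are cells. Two points of a cell are joined in it by a continuous path which is $C^1$ except at finitely many points.*

(d) *A subanalytic function on $(0,\varepsilon)$ either vanishes near $0$, or is asymptotic to $a\tau^q$ as $\tau\downarrow0$, with $a\ne0$ and $q\in\mathbb Q$.*

A *semialgebraic family* is the family of fibers of a semialgebraic set over a parameter space, which need not be bounded.

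**Lemma 8** *Consider a semialgebraic family of compact subsets of a fixed ball.*

(a) *(cf. [5] and [13, Chapter 4]) The connected components of its members form a semialgebraic family. There is $L$ such that any two points of such a component are joined in it by a piecewise $C^1$ path of length at most $L$.*

(b) *(cf. [12]) Every Hausdorff limit of a sequence of nonempty members is semialgebraic.*

The *multiplicity* of an isolated zero $s^0$ of a holomorphic map $g$ from $\mathbb C^\nu$ to $\mathbb C^\nu$ is the dimension of its local algebra $\mathbb C[[s-s^0]]/(g_1,\dots,g_\nu)$.

**Lemma 9**

(a) *(Rouché, cf. [1, Section 5]) Let $D\subset\mathbb C^\nu$ be open and bounded. Let $g,\tilde g$ be holomorphic maps to $\mathbb C^\nu$, defined near $\overline D$, with $|g-\tilde g|<|g|$ on $\partial D$. Then $g$ and $\tilde g$ have the same finite number of zeros in $D$, counted with multiplicity.*

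(b) *(Bézout, cf. [8, Section 12.3]) A system of $\nu$ polynomials of degree at most $N$ in $\nu$ variables has at most $N^\nu$ isolated zeros, counted with multiplicity.*
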